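\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\nex}{n_{\mathrm{exist}}}
\newcommand{\nim}{n_{\mathrm{imp}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\title{The Worst-Case Gap Between Policy Existence\\ and Policy Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

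\begin{document}
\maketitle

\begin{abstract}
A dataset that is too small to yield a treatment policy with certified improvement may still show that such a policy exists. Bastani, Bastani, and Chen formalized these two tasks for $k$ unit types with Gaussian outcomes. They separated the two sample complexities by a factor $k^c$, for any $c<1/16$, among algorithms that satisfy a monotonicity condition. We remove this condition and determine the largest possible separation. At error level $\delta\le1/4$, the worst-case ratio over all classes of instances is $k\log(1/\delta)/\log(k/\delta)$, up to universal constants. For fixed $\delta$, the worst-case ratio on a single instance is $\Theta(\sqrt k)$, and over classes with equal variances it is $\sqrt k$ up to a factor $\log k$. The upper bounds for classes come from a converse reduction, which turns any valid algorithm for deciding existence into a valid algorithm that outputs an improving policy. For fixed $\delta$, it multiplies the sample size by $O(\sqrt k)$ unless the noise levels differ by a factor larger than $e^{\sqrt k}$.
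\end{abstract}

\section{Introduction}
\label{sec:intro}

A decision-maker who considers personalizing a treatment can put several questions to the same data. The most ambitious is which policy is optimal. A more modest request is for an \emph{improving policy}, one that can be certified to beat both treating everyone and treating no one. More modest still is to ask whether an improving policy \emph{exists}. A positive answer cannot be deployed, but it can justify a larger study.

\citet{bbc} placed these three problems in a common framework and showed that they form a hierarchy. Their main theorem concerns the last two. It gives an instance with $k$ types on which existence can be certified from one sample per type and treatment, while every \emph{monotone} algorithm needs $\Omega(k^{\epsilon/2})$ samples to find an improving policy, where $\epsilon<1/8$. An algorithm is monotone if, whenever it treats a type, it also treats every type with a standardized estimate at least as large.

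Two questions remain. The first is whether the gap belongs to the problems themselves or only to monotone algorithms. The second is how large the gap can be: if a study is large enough to establish that personalization helps, how much larger must it be to produce a policy? We answer both.

\subsection{Related Work}

The closest work is \citet{bbc}, whose model and definitions we use. Learning policies with statistically significant improvement is studied by \citet{clrs}, and subgroup selection under type~I error control by \citet{rcs}. The existence problem is a test for qualitative interaction, which goes back to \citet{gs}; \citet{lb} give a recent test for general policy classes. \citet{kbv} and \citet{kcbk} identify regimes in which the optimal value can be estimated although a near-optimal policy cannot be learned. Those results do not separate our two problems, because an improving policy may be far from optimal. \citet{bcg} study tests of an orthant against all alternatives at a given Euclidean distance. In contrast, we compare testing with search on an arbitrary class of alternatives. \citet{dk} treat adaptive problems with several correct answers as $\delta\to0$, whereas our design is fixed and $\delta$ may be constant.

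Several ideas in our proofs come from elsewhere. Conditioning a prior on Gaussian observations to shrink its covariance is stochastic localization \citep{eldan}, in the form described by \citet{em}. Our selection rule averages e-values \citep{vw} and samples with exponential weights, as in \citet{mt}; see \citet{xr} for other uses of randomization with e-values. Our amplification step is the smoothing-out method of \citet{lhv}, and essentially the same Gaussian expansion estimate appears in \citet[Lemma~B.1]{nw}. Our lower bounds build on the hypercube method of \citet{assouad} and the mixture method described by \citet{is}.

\subsection{Contributions}

First, we prove separations that hold against every valid algorithm. Second, we prove upper bounds on the separation that hold for every class of instances. For fixed $\delta$, the largest ratio of the two sample complexities is as follows.
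\begin{center}
\begin{tabular}{lcc}
\hline
& equal variances & arbitrary variances\\
\hline
single instance & $O(\sqrt{\log k})$ & $\Theta(\sqrt k)$\\
class of instances & $\Omega(\sqrt k/\log k)$ and $O(\sqrt k)$ & $\Theta(k/\log k)$\\
\hline
\end{tabular}
\end{center}
The top right entry is the direct strengthening of the theorem of \citet{bbc}. It drops monotonicity and raises the exponent from below $1/16$ to the optimal $1/2$. For the bottom right entry we also find the optimal dependence on $\delta$. Theorem~\ref{thm:main} interpolates between the two columns. We do not close the logarithmic factor in the bottom left entry.

\section{Problem Formulation}

We recall the framework of \citet{bbc} and then define the gap. Throughout,
\[
k\ge2,\qquad \delta\in(0,1/4],\qquad \ell=\log(1/\delta).
\]
Positive constants $c,C$ are universal, and $c_\delta,C_\delta$ depend only on $\delta$. The norm $\|\cdot\|$ is Euclidean, and $u_+$ is the coordinatewise positive part of $u$.

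\subsection{Policy Learning Instances}

An instance $P=(\vec\mu,\vec\sigma)\in\cP_k$ specifies an outcome distribution $\cN(\mu_{x,t},\sigma_{x,t}^2)$, with $\sigma_{x,t}>0$, for each type $x\in[k]$ and treatment $t\in\{0,1\}$. Types are equally frequent and $\vec\sigma$ is known. A sample of size $n\ge1$ contains $n$ independent outcomes for each pair $(x,t)$. Let $\tau_x=\mu_{x,1}-\mu_{x,0}$ and $\sigma_x^2=\sigma_{x,0}^2+\sigma_{x,1}^2$, and put
\[
\theta_x=\frac{\tau_x}{\sigma_x},\qquad
\eta_x=\frac1{\sigma_x}\left(\sigma_{x,0}\frac{\mu_{x,1}}{\sigma_{x,1}}+\sigma_{x,1}\frac{\mu_{x,0}}{\sigma_{x,0}}\right).
\]
The vector $\xi=(\theta,\eta)$ is an orthogonal transformation of $(\mu_{x,t}/\sigma_{x,t})_{x,t}$. Hence, given $\vec\sigma$, instances correspond to points $\xi\in\R^{2k}$, and the sample means give a sufficient statistic
\[
\hat\xi=(\hat\theta,\hat\eta)\sim\cN(\xi,I_{2k}/n).
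\]
The \emph{spread} of $P$ is $\kappa(P)=\max_x\sigma_x/\min_x\sigma_x$.

\subsection{Policy Learning Problems}

A partial policy is a map $\pi:[k]\to\{0,1,-1\}$, where $-1$ defers to a baseline treatment. It is \emph{improving} if, for each baseline $t$, it has larger mean outcome than assigning $t$ to everyone. Writing $\tau(A)=\sum_{x\in A}\tau_x$, this means
\[
\tau(\pi^{-1}(1))>0>\tau(\pi^{-1}(0)).
\]
An improving policy exists exactly when $\theta$ has both a positive and a negative coordinate. We call such an instance \emph{mixed}. The two problems are:
\begin{itemize}
\item \textbf{Policy existence problem:} output $1$ if $P$ is mixed, and $0$ otherwise.
\item \textbf{Improving policy problem:} output an improving policy if $P$ is mixed, and $0$ otherwise.
\end{itemize}

\subsection{Sample Complexity}

An algorithm receives $\vec\sigma$, the sample, and $\delta$. It either answers or abstains by returning $??$. It \emph{errs} if it gives an incorrect answer. It is \emph{valid} if it errs with probability at most $\delta$ for every instance, sample size, and error level. For valid $\cA$, let $n(\cA;P,\delta)$ be the least $n$ at which $\cA$ abstains on $P$ with probability at most $\delta$. For $\cQ\subseteq\cP_k$, let
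\[
\nex(\cQ,\delta)=\min_{\cA}\sup_{P\in\cQ}n(\cA;P,\delta),
\]
where $\cA$ ranges over valid algorithms for the existence problem. Define $\nim(\cQ,\delta)$ likewise. An algorithm may thus be tailored to $\cQ$, but it must remain valid outside $\cQ$.

\begin{definition}
For $\kappa\in[1,\infty]$, the \emph{gap} $\Gamma(k,\kappa,\delta)$ is the supremum of $\nim(\cQ,\delta)/\nex(\cQ,\delta)$ over all nonempty $\cQ\subseteq\{P\in\cP_k:\kappa(P)\le\kappa\}$ with $\nex(\cQ,\delta)<\infty$. The \emph{single-instance gap} $\Gamma_1(k,\kappa,\delta)$ is the same supremum restricted to $|\cQ|=1$.
\end{definition}

When we specify an algorithm only for some inputs, it abstains on all others. We allow algorithms to randomize, but the results also hold for deterministic algorithms. Indeed, the existence algorithms in our separations are deterministic. Moreover, two additional samples supply any randomness needed, since the difference of two outcomes for the same $(x,t)$ has a known continuous law.

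\section{Theoretical Analysis}

We state the upper bounds first, then the separations, and then combine them. The spread enters through
\[
L(k,\kappa)=\min\{k,\log_2(2k\kappa)\}.
\]

\subsection{Upper Bounds on the Gap}
\label{sec:upper}

An improving policy certifies existence at no further cost. Our first result goes in the other direction.

\begin{theorem}
\label{thm:reduction}
For every valid algorithm $\cA$ for the policy existence problem, there is a valid algorithm $\cB$ for the improving policy problem such that, for all $k\ge2$, $P\in\cP_k$, and $\delta\le1/4$,
\[
n(\cB;P,\delta)\le C\left(\sqrt{\frac k\ell}+\frac{L\ell}{\ell+\log L}\right)n(\cA;P,\delta),
\qquad\text{where}\qquad L=L(k,\kappa(P)).
\]
\end{theorem}

The proof is in Section~\ref{sec:reductionproof}. The first term pays for learning how to pool the types into a few groups that retain the evidence for existence. The second pays for choosing one group to treat and one to leave untreated. The construction uses a minimax argument, and we make no claim about its running time.

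When the algorithm is tailored to one instance, there is nothing to learn about pooling, and the cost is lower.

\begin{proposition}
\label{prop:single}
For every $P\in\cP_k$, we have $\nim(\{P\},\delta)\le C_\delta\sqrt{L(k,\kappa(P))}\;\nex(\{P\},\delta)$.
\end{proposition}

The proof is in Appendix~\ref{app:single}. The instance of \citet{bbc} has spread at most $k$, so its gap against all valid algorithms is $O(\sqrt{\log k})$ for fixed $\delta$. Removing monotonicity therefore requires different instances.

\subsection{Gap Between Improving Policy and Policy Existence Problems}
\label{sec:gap}

\begin{theorem}
\label{thm:separation}
Let $m\in\{1,\dots,k-1\}$. For each of the following statements, there is a finite nonempty class $\cQ\subseteq\cP_k$ that satisfies it and has $\nex(\cQ,\delta)=1$.
\begin{itemize}
\item[(a)] All instances in $\cQ$ have spread $3^{m-1}$, and $\nim(\cQ,\delta)\ge c\,m\ell/(\ell+\log m)$.
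\item[(b)] All instances in $\cQ$ have spread $1$, and $\nim(\cQ,\delta)\ge c\sqrt{k/\ell}\,/\log k$.
\item[(c)] $\cQ$ consists of one instance, of spread $3^{m-1}$, and $\nim(\cQ,\delta)\ge c\sqrt m/\ell$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:separationproof}. In (a) and (c), existence follows from the average of the standardized effects. However, the noise levels grow so quickly that a single type determines whether treating a set of types helps. In (b), the types come in pairs with one positive and one negative effect. An excess of pairs whose estimates have opposite signs becomes visible long before any one pair can be oriented.

Combining these results gives our main theorem.

\begin{theorem}
\label{thm:main}
Let $k\ge2$, $\delta\in(0,1/4]$, $\kappa\in[1,\infty]$, and $L=L(k,\kappa)$.
\begin{itemize}
\item \textbf{Arbitrary classes:}
\[
c\,\frac{k\log(1/\delta)}{\log(k/\delta)}\le\Gamma(k,\infty,\delta)\le C\,\frac{k\log(1/\delta)}{\log(k/\delta)}.
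\]
\item \textbf{Classes of bounded spread:}
\[
c_\delta\,\frac{\sqrt k+L}{\log k}\le\Gamma(k,\kappa,\delta)\le C_\delta\left(\sqrt k+\frac{L}{\log k}\right).
\]
\item \textbf{Single instances:} $\Gamma_1(k,\kappa,\delta)\le C_\delta\sqrt L$. If $\kappa\ge k$, then also $\Gamma_1(k,\kappa,\delta)\ge c_\delta\sqrt L$.
\end{itemize}
\end{theorem}

The deduction is in Appendix~\ref{app:main}. The bounds for bounded spread agree up to a factor $\log k$, and up to a constant once $L\ge\sqrt k\log k$. For fixed $\delta$, the theorem also shows that exponential spread cannot be avoided in our extreme examples. A gap of order $k/\log k$ on a class, or of order $\sqrt k$ on one instance, requires $\log\kappa=\Omega(k)$.

The square-root gap for classes is more robust. A \emph{fractional} partial policy treats type $x$ with probability $p_x$, withholds treatment with probability $q_x$, and otherwise defers. It is improving if $\langle p,\tau\rangle>0>\langle q,\tau\rangle$.

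\begin{proposition}
\label{prop:fractional}
If fractional policies are allowed as outputs, then for every $\kappa\in[1,\infty]$ the gap lies between $c\sqrt{k/\ell}\,/\log k$ and $C(1+\sqrt{k/\ell})$.
\end{proposition}

The proof is in Appendix~\ref{app:fractional}.

\section{Proof of Theorem~\ref{thm:reduction}}
\label{sec:reductionproof}

Fix $\cA$, $\vec\sigma$, $\delta$, and a sample size $n_0$. Let $\kappa$ be the spread and $L=L(k,\kappa)$. Call a sample of size $n_0$ a \emph{batch}. In this section we multiply $\xi$ by $\sqrt{n_0}$, which does not change which answers are correct. A batch is then equivalent to one observation $Y\sim\cN(\xi,I_{2k})$.

Let $\Xi$ be the set of $\xi$ at which $\cA$, run on one batch, abstains with probability at most $\delta$. On $\Xi$, it answers correctly with probability at least $1-2\delta\ge1/2$. Let $\Xi^{\mathrm{mix}}$ be the set of mixed points of $\Xi$. We will use the inequality
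\begin{equation}
\label{eq:delta}
4\delta(1-\delta)\le\delta^{1/5},
\end{equation}
which holds because $4\delta^{4/5}(1-\delta)$ increases on $(0,1/4]$ and is less than $1$ at $1/4$.

Our first lemma concerns priors whose mean is barely moved by one more batch. For such a prior, the success of $\cA$ forces the mean itself to be mixed, with a margin.

\begin{lemma}
\label{lem:stable}
Let $\nu$ be a finitely supported distribution on $\Xi^{\mathrm{mix}}$ with mean $\bar\xi=(\bar\theta,\bar\eta)$. Draw $\xi\sim\nu$ and $Y\sim\cN(\xi,I)$, and let $D=D(\nu)=\E\|\E[\xi\mid Y]-\bar\xi\|^2$. Then
\[
\min\{\|\bar\theta_+\|^2,\|(-\bar\theta)_+\|^2\}\ge\frac\ell5-D,
\]
and $\Var\langle w,\xi\rangle\le D+\sqrt D$ for every unit vector $w$.
\end{lemma}

\begin{proof}
Let $\xi_0=(\bar\theta-\bar\theta_+,\bar\eta)$, which is not mixed. Let $p$ be the marginal density of $Y$, and $p_0$ the density of $\cN(\xi_0,I)$. Differentiating the finite mixture gives $\nabla\log(p/p_0)(y)=\E[\xi\mid Y=y]-\xi_0$. By the logarithmic Sobolev inequality (Lemma~\ref{lem:gaussian}),
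\[
2\KL(p\,\|\,p_0)\le\E\|\E[\xi\mid Y]-\xi_0\|^2=D+\|\bar\theta_+\|^2.
\]
Algorithm $\cA$ outputs $1$ with probability at least $1/2$ under $p$, and with probability at most $\delta$ under $p_0$. By data processing and \eqref{eq:delta},
\[
2\KL(p\,\|\,p_0)\ge\log\frac1{4\delta(1-\delta)}\ge\frac\ell5.
\]
This proves the bound for $\bar\theta$. The bound for $-\bar\theta$ is symmetric.

Now let $v=\Var\langle w,\xi\rangle$. The best affine predictor of $\langle w,\xi\rangle$ from $\langle w,Y\rangle$ has mean squared error $v/(1+v)$. The conditional expectation does at least as well, so
\[
D\ge\Var\big(\E[\langle w,\xi\rangle\mid Y]\big)\ge v-\frac v{1+v}=\frac{v^2}{1+v}.
\]
Solving the quadratic inequality gives $v\le D+\sqrt D$.
\end{proof}

Next, we convert a vector into sets of types. A \emph{grouping} $\cG=(A_1,\dots,A_r)$ is a list of disjoint nonempty subsets of $[k]$, called cells, with $1\le r\le L$. For $u\in\R^k$, define
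\[
z_A(u)=\frac{\sum_{x\in A}\sigma_xu_x}{(\sum_{x\in A}\sigma_x^2)^{1/2}},
\qquad z_{\cG}(u)=(z_{A_1}(u),\dots,z_{A_r}(u)).
\]
Then $z_A(\theta)$ has the sign of $\tau(A)$, and disjoint cells give orthonormal linear functionals.

\begin{lemma}
\label{lem:grouping}
If $u_+\ne0$, there is a grouping $\cG$ with cells contained in $\{x:u_x>0\}$ such that $\|z_{\cG}(u)\|^2\ge\|u_+\|^2/8$.
\end{lemma}

\begin{proof}
Let $K=\{x:u_x\ge\|u_+\|/\sqrt{2k}\}$, so that $\sum_{x\in K}u_x^2\ge\|u_+\|^2/2$. On $K$, the ratios $\rho_x=u_x/\sigma_x$ differ by a factor at most $\kappa\sqrt{2k}\le k\kappa$. Partition $K$ according to the intervals $[2^j\rho_{\min},2^{j+1}\rho_{\min})$, $j\ge0$, that contain these ratios. There are at most $L$ nonempty cells. If the ratios in a cell $A$ lie in $[\rho,2\rho)$, then
\[
z_A(u)=\frac{\sum_{x\in A}u_x^2/\rho_x}{(\sum_{x\in A}u_x^2/\rho_x^2)^{1/2}}\ge\frac12\Big(\sum_{x\in A}u_x^2\Big)^{1/2}.
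\]
Square and sum over the cells.
\end{proof}

A \emph{proposal} is a pair of groupings $(\cG^+,\cG^-)$ all of whose cells are pairwise disjoint. It is \emph{good} for $\xi=(\theta,\eta)$ if
\[
\|(z_{\cG^+}(\theta))_+\|\ge\frac{\sqrt\ell}{16}
\qquad\text{and}\qquad
\|(z_{\cG^-}(-\theta))_+\|\ge\frac{\sqrt\ell}{16}.
\]
The following key lemma is the source of the square root in Theorem~\ref{thm:reduction}.

\begin{lemma}
\label{lem:proposal}
Let $R=\lceil2^{14}\sqrt{k/\ell}\rceil$. There is a rule that uses $2R$ batches and, for every $\xi\in\Xi^{\mathrm{mix}}$, returns a good proposal with probability at least $1/2$.
\end{lemma}

\begin{proof}
There are finitely many proposals. By Lemma~\ref{lem:minimax}, it suffices to achieve average success probability $1/2$ under each finitely supported prior on $\Xi^{\mathrm{mix}}$. Fix such a prior. Let $\nu_j$ be the posterior after $j$ batches, and let $\bar\xi_j$ be its mean.

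The sequence $\bar\xi_j$ is a martingale, and $\E D(\nu_j)=\E\|\bar\xi_{j+1}-\bar\xi_j\|^2$. By orthogonality of martingale increments,
\[
\sum_{j=R}^{2R-1}\E D(\nu_j)=\E\|\bar\xi_{2R}-\bar\xi_R\|^2\le\E\|\xi-\bar\xi_R\|^2\le\frac{2k}R.
\]
The last step compares the posterior mean with the average of $R$ batches. Hence some fixed $j<2R$ satisfies $\E D(\nu_j)\le2k/R^2\le2^{-27}\ell$. By Markov's inequality, $D(\nu_j)\le2^{-24}\ell$ with probability at least $7/8$. If this event fails, return any proposal.

Otherwise, condition on the first $j$ batches and write $\bar\xi_j=(\bar\theta,\bar\eta)$. Lemma~\ref{lem:stable} gives $\|(\pm\bar\theta)_+\|^2\ge\ell/8$. Since $\ell>1$, it also shows that every linear functional of unit norm has posterior variance at most $2^{-11}\ell$. Apply Lemma~\ref{lem:grouping} to $\bar\theta$ and $-\bar\theta$, and return the resulting groupings $\cG^+$ and $\cG^-$. Their cells are disjoint because $\bar\theta$ has opposite signs on them.

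Let $b=z_{\cG^+}(\bar\theta)/\|z_{\cG^+}(\bar\theta)\|$, a nonnegative unit vector. The functional $\theta\mapsto\langle b,z_{\cG^+}(\theta)\rangle$ has unit norm, and its posterior mean is at least $\sqrt\ell/8$. By Chebyshev's inequality, it is below $\sqrt\ell/16$ with posterior probability at most $256\cdot2^{-11}=1/8$. Moreover,
\[
\|(z_{\cG^+}(\theta))_+\|\ge\langle b,z_{\cG^+}(\theta)\rangle.
\]
The same argument applies to $\cG^-$. The total failure probability is therefore at most $3/8$.
\end{proof}

Given a good proposal, we must choose one cell of the correct sign from each grouping. Algorithm~\ref{alg:select} can do so even when no cell is individually significant.

\begin{algorithm}[t]
\caption{Selecting a Positive Coordinate}
\label{alg:select}
\begin{algorithmic}
\Procedure{Select}{$V\in\R^r,\alpha$}
\State $\lambda\gets\log(2/\alpha)$,\quad $H\gets\sqrt{2(\lambda+\log r)}$,\quad $\beta\gets\sqrt{\log r}/5$
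\State $E_j\gets\exp(\beta V_j-\beta^2/2)$ for each $j\in[r]$
\If{$\max_jV_j\ge H$}
\State \textbf{return} $\arg\max_jV_j$
\ElsIf{$r^{-1}\sum_jE_j\ge e^\lambda$}
\State \textbf{return} $j$ with probability $E_j/\sum_iE_i$
\Else
\State \textbf{return} $??$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:select}
Let $V\sim\cN(v,I_r)$, $0<\alpha\le1/4$, and $\lambda=\log(2/\alpha)$. For every $v$, Algorithm~\ref{alg:select} returns an index $j$ with $v_j\le0$ with probability at most $\alpha$. It returns some index with probability at least $1/2$ whenever
\begin{equation}
\label{eq:select}
\|v_+\|^2\ge\frac{200\,r\lambda^2}{\lambda+\log r}.
\end{equation}
\end{lemma}

\begin{proof}
The first branch returns an index with $v_j\le0$ with probability at most $re^{-H^2/2}=\alpha/2$. Since $\E E_j=e^{\beta v_j}$, the second branch does so with probability at most
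\[
\sum_{j:v_j\le0}\frac{\E E_j}{re^\lambda}\le\frac\alpha2.
\]

Now assume \eqref{eq:select}. If $\max_jv_j\ge H$, the first branch is taken with probability at least $1/2$. This covers the case $\lambda\ge\log r$, where $\|v_+\|^2/r\ge100\lambda\ge H^2$. So suppose that $\lambda<\log r$ and $\max_jv_j<H\le2\sqrt{\log r}$.

Let $\bar E=r^{-1}\sum_jE_j$. We have $\E E_j^2=e^{2\beta v_j+\beta^2}\le r^{21/25}$, so $\Var\bar E\le1$. Also, $e^{s}\ge\cosh(s_+)-1$ for all real $s$, and $s\mapsto\cosh\sqrt s$ is convex on $[0,\infty)$. Therefore
\[
\E\bar E\ge\cosh\left(\frac{\beta\|v_+\|}{\sqrt r}\right)-1\ge\cosh(2\lambda)-1\ge e^\lambda+2,
\]
where the last step uses $e^\lambda\ge8$. By Chebyshev's inequality, $\bar E\ge e^\lambda$ with probability at least $3/4$.
\end{proof}

Our last lemma reduces the abstention probability to $\delta$ while only doubling the sample size. As noted in Section~\ref{sec:intro}, it is a form of the smoothing argument of \citet{lhv} and \citet{nw}. Write $h(p)=\sqrt{2\log(1/p)}$.

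\begin{lemma}
\label{lem:amplify}
Suppose a rule $\cB_0$ uses $M$ batches, errs with probability at most $\delta^{21}$ at every $\xi$, and answers with probability at least $1/8$ on $\Xi$. Then there is a rule that uses $2M$ batches, errs with probability at most $\delta$ at every $\xi$, and abstains with probability at most $\delta$ on $\Xi$.
\end{lemma}

\begin{proof}
By sufficiency, regard $\cB_0$ as a randomized function of one draw from $\cN(\xi,I/M)$. Let $\bar Y$ be the average of $2M$ batches. Run $\cB_0$ on $\bar Y+W_i/\sqrt{2M}$ for $i=1,\dots,\lceil\delta^{-19}\rceil$, using independent standard Gaussian vectors $W_i$ and independent internal randomness. Return the first answer, or abstain if there is none. Each input has law $\cN(\xi,I/M)$, so the error probability is at most $2\delta^{-19}\delta^{21}\le\delta$.

Fix $\xi\in\Xi$, and let $q$ be the conditional probability, given $\bar Y$, that one run answers. By Lemma~\ref{lem:shift}, $F=h(q)$ is a $1$-Lipschitz function of the standard Gaussian vector $\sqrt{2M}(\bar Y-\xi)$. Since $\E q\ge1/8$, we have $\Prob[F\le h(1/16)]\ge1/16$. The lower tail bound in Lemma~\ref{lem:gaussian} then gives $\E F\le2h(1/16)\le4\sqrt\ell$.

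By the upper tail bound, $F\le6\sqrt\ell$ with probability at least $1-\delta^2$. On this event $q\ge\delta^{18}$. Thus all runs abstain with probability at most $\delta^2+e^{-1/\delta}\le\delta$.
\end{proof}

We now prove the theorem. Set $\alpha=\delta^{22}$, $\lambda=\log(2/\alpha)\in[22\ell,23\ell]$, and
\[
N=\left\lceil\frac{256}{\ell}\cdot\frac{200\,L\lambda^2}{\lambda+\log L}\right\rceil.
\]
Let $\cB_0$ be Algorithm~\ref{alg:base}, where each step uses fresh batches.

\begin{algorithm}[t]
\caption{Improving Policy From an Existence Algorithm, Before Amplification}
\label{alg:base}
\begin{algorithmic}
\State Run $\cA$ on each of $220$ batches
\State Compute $(\cG^+,\cG^-)$ from $2R$ batches using Lemma~\ref{lem:proposal}
\State Compute the average $\hat\theta$ of $N$ batches
\State $j^\pm\gets\textsc{Select}(\sqrt N\,z_{\cG^\pm}(\pm\hat\theta),\alpha)$ for each sign
\If{at least $110$ runs of $\cA$ returned $0$}
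\State \textbf{return} $0$
\ElsIf{neither $j^+$ nor $j^-$ is $??$}
\State \textbf{return} $\pi$ equal to $1$ on cell $j^+$ of $\cG^+$, to $0$ on cell $j^-$ of $\cG^-$, and to $-1$ elsewhere
\Else
\State \textbf{return} $??$
\EndIf
\end{algorithmic}
\end{algorithm}

\paragraph{Error probability.}
On a mixed instance, each run of $\cA$ returns $0$ with probability at most $\delta$. By the Chernoff bound and \eqref{eq:delta}, $\cB_0$ then returns $0$ with probability at most $(4\delta(1-\delta))^{110}\le\alpha$. On any instance, a returned policy is improving unless one of the two selections is wrong. By Lemma~\ref{lem:select}, applied conditionally on the proposal, this has probability at most $2\alpha$. So $\cB_0$ errs with probability at most $3\alpha\le\delta^{21}$.

\paragraph{Probability of answering.}
On $\Xi\setminus\Xi^{\mathrm{mix}}$, each run of $\cA$ returns $0$ with probability at least $1/2$, and hence so does $\cB_0$. On $\Xi^{\mathrm{mix}}$, the proposal is good with probability at least $1/2$. Given a good proposal, both selections satisfy \eqref{eq:select}, since $r/(\lambda+\log r)$ is increasing for $r\ge1$. They are independent because their cells are disjoint. So $\cB_0$ answers with probability at least $1/8$ on $\Xi$.

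\paragraph{Sample complexity.}
Lemma~\ref{lem:amplify} now gives a rule that errs with probability at most $\delta$ everywhere, abstains with probability at most $\delta$ on $\Xi$, and uses
\[
g=2(220+2R+N)\le C\left(\sqrt{\frac k\ell}+\frac{L\ell}{\ell+\log L}\right)
\]
batches. Here we used $L\ell/(\ell+\log L)\ge1$. The integer $g$ depends only on $\vec\sigma$ and $\delta$. For each $n_0$, let $\cB$ run the corresponding rule when the sample size is $gn_0$. Then $\cB$ is valid. Taking $n_0=n(\cA;P,\delta)$, when this is finite, proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:separation}}
\label{sec:separationproof}

All three lower bounds reduce to guessing one bit of the algorithm's own choice. We first analyze this task, returning to the unscaled parameter $\xi$.

A \emph{cube of side $\Delta$} is a family of instances with a common $\vec\sigma$ and parameters
\[
\xi(\omega)=\xi(0)+\sum_{i=1}^m\omega_iv_i,\qquad\omega\in\{0,1\}^m,
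\]
where the $v_i$ are orthogonal and have length $\Delta>0$. A \emph{guessing rule} sees a sample of size $n$ and either abstains or asserts ``$\omega_i=b$'' for some $i\in[m]$ and $b\in\{0,1\}$. Let $f(\omega)$ and $e(\omega)$ be its probabilities of a true and of a false assertion at $\omega$. Put $d=\Delta\sqrt n$. For $S\subseteq\{0,1\}^m$, let $S_j$ be the set of vertices within Hamming distance $j$ of $S$.

First, true assertions at one vertex force false assertions at its neighbors.

\begin{lemma}
\label{lem:flip}
Let $\gamma=d\sqrt{2\log(100m)}+d^2/2$. For every guessing rule and every $S$,
\[
\sum_{\omega\in S_1}e(\omega)\ge\exp(-\gamma)\sum_{\omega\in S}\big(f(\omega)-0.01\big).
\]
\end{lemma}

\begin{proof}
Write $f=\sum_if_i$ and $e=\sum_ie_i$ according to the index chosen. Let $\omega^i$ be $\omega$ with bit $i$ flipped. Then $f_i(\omega)$ and $e_i(\omega^i)$ are probabilities of the same assertion at adjacent vertices. If $f_i(\omega)\ge1/(100m)$, Lemma~\ref{lem:shift} gives
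\[
e_i(\omega^i)\ge\exp\left(-\tfrac12\big(h(f_i(\omega))+d\big)^2\right)\ge\exp(-\gamma)f_i(\omega).
\]
The remaining indices contribute at most $0.01$ to $f(\omega)$. Sum over $\omega\in S$ and $i$, using that $(\omega,i)\mapsto(\omega^i,i)$ is injective.
\end{proof}

The definition of sample complexity lets different instances in a class succeed at different sample sizes. We therefore need to show that very few vertices succeed at each one.

\begin{lemma}
\label{lem:cube}
Let $0<\alpha\le0.3$ and $\lambda=\log(1/\alpha)$. Suppose that $e(\omega)\le\alpha$ for all $\omega$, and that
\begin{equation}
\label{eq:small}
n\le\frac{10^{-5}\lambda^2}{\Delta^2(\lambda+\log m)}.
\end{equation}
Then the set $S$ of vertices at which the rule abstains with probability at most $\alpha$ satisfies $|S|\le2^m/(10m^2)$.
\end{lemma}

\begin{proof}
Let $J=\lfloor2\lambda/(10^4d^2)\rfloor$. For $0\le j\le J$ we have $d\sqrt j\le h(\alpha)/100$. By Lemma~\ref{lem:shift}, the abstention probability on $S_j$ is at most $\alpha^{0.98}\le0.31$. Thus $f\ge0.39$ on $S_j$.

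Since $\log(100m)\le4(\lambda+\log m)$, condition \eqref{eq:small} gives $\gamma\le\lambda/100$. Lemma~\ref{lem:flip}, applied to $S_j$, now yields
\[
\alpha|S_{j+1}|\ge0.38\exp(-\lambda/100)|S_j|.
\]
As $0.38\ge\alpha^{0.85}$, we obtain $|S_{j+1}|\ge\exp(\lambda/10)|S_j|$. Iterating and using \eqref{eq:small} again,
\[
2^m\ge|S_{J+1}|\ge\exp\left(\frac{2\lambda^2}{10^5d^2}\right)|S|\ge\frac{m^2}{\alpha^2}|S|\ge10m^2|S|.\qedhere
\]
\end{proof}

We now give the constructions. In each of them, $\eta=0$ and $\sigma_{x,0}=\sigma_{x,1}=\sigma_x/\sqrt2$.

\subsection{Unequal Variances: Parts (a) and (c)}

Let $a=4\sqrt{2\ell/m}$. For $\omega\in\{0,1\}^m$, define $P_\omega$ by
\[
(\sigma_x,\theta_x)=
\begin{cases}
\big(3^{x-1},\,(3\omega_x-1)a\big)&\text{if }x\le m,\\
\big(1,\,-2\sqrt{2\ell}\big)&\text{if }x>m.
\end{cases}
\]
This is a cube with $\Delta^2=9a^2=288\ell/m$. For (a), let $\cQ$ consist of the $P_\omega$ with $\sum_i\omega_i\ge m/2$, which make up at least half of the cube. For (c), let $\cQ=\{P^\circ\}$, where $P^\circ$ is the center of the cube, with $\theta_x=a/2$ for $x\le m$.

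\paragraph{Upper bound for policy existence.}
At $n=1$, output $1$ if
\[
\frac1{\sqrt m}\sum_{x\le m}\hat\theta_x>\sqrt{2\ell}
\qquad\text{and}\qquad
\hat\theta_k<-\sqrt{2\ell},
\]
and otherwise abstain. A standard Gaussian exceeds $\sqrt{2\ell}$ with probability at most $\delta/2$. The first condition therefore ensures validity when $\theta\le0$, and the second when $\theta\ge0$. On either class, $m^{-1/2}\sum_{x\le m}\theta_x\ge a\sqrt m/2=2\sqrt{2\ell}$, so each condition fails with probability at most $\delta/2$. Hence $\nex(\cQ,\delta)=1$.

\paragraph{From a policy to a guess.}
Let $\cB$ be any valid algorithm for the improving policy problem. If $\cB$ returns a policy that treats some type in $[m]$, let $i$ be the largest such type and assert ``$\omega_i=1$''. If $\cB$ gives any other answer, assert ``$\omega_1=0$''. If $\cB$ abstains, abstain.

A correct answer always gives a true assertion. In the first case, $\omega_i=0$ would imply
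\[
\tau(\pi^{-1}(1))\le-a3^{i-1}+2a\sum_{x<i}3^{x-1}=-a<0.
\]
In the second case, the answer is correct only if it is $0$ and $\omega=0$. Thus $e(\omega)\le\delta$ at every vertex and every sample size.

\paragraph{Lower bound for improving policy, part (a).}
Apply Lemma~\ref{lem:cube} with $\alpha=\delta$. The right side of \eqref{eq:small} is
\[
n^*=\frac{10^{-5}}{288}\cdot\frac{m\ell}{\ell+\log m}\le m.
\]
By a union bound over $n\le n^*$, at most a tenth of the vertices have $n(\cB;P_\omega,\delta)\le n^*$. Since $\cQ$ contains at least half of them, $\nim(\cQ,\delta)>n^*$.

\paragraph{Lower bound for improving policy, part (c).}
Suppose that $\cB$ abstains on $P^\circ$ with probability at most $\delta$ at some $n\le\sqrt m/(288000\,\ell)$. Then $d^2\le10^{-3}/\sqrt m$. Compare the law of $\sqrt n\,\hat\xi$ under $P^\circ$ with its law under a uniformly random vertex. After centering, they differ in $m$ independent coordinates, where $\cN(0,1)$ is replaced by the equal mixture of $\cN(\pm d/2,1)$. The $\chi^2$-divergence of the mixture from the center is
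\[
\cosh(d^2/4)^m-1\le\exp(md^4/32)-1\le10^{-6}.
\]
Their total variation distance is thus below $0.01$.

Averaged over the cube, the guessing rule therefore abstains with probability at most $0.26$, and so the average of $f$ is at least $0.49$. Since $\log(100m)\le5\sqrt m$, we have $\gamma\le0.11$. Lemma~\ref{lem:flip} with $S=\{0,1\}^m$ shows that the average of $e$ is at least $0.48\exp(-0.11)>1/4$. This contradicts $e\le\delta$.

\subsection{Equal Variances: Part (b)}

Here let $m=\lfloor k/2\rfloor$. If $m<144\ell$, the claimed bound is at most $1$ for small enough $c$, and the instance of spread $1$ from part (c) suffices. Otherwise, define $a\in(0,1]$ by $a^2=12\sqrt{\ell/m}$. Let $\sigma_x=1$ for all $x$, and define $P_\omega$ by
\[
(\theta_{2i-1},\theta_{2i})=
\begin{cases}
(a,-19a)&\text{if }\omega_i=1,\\
(-19a,a)&\text{if }\omega_i=0.
\end{cases}
\]
If $k$ is odd, set $\theta_k=0$. This is a cube with $\Delta^2=800a^2$. Let $\cQ$ be the whole cube.

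\paragraph{Upper bound for policy existence.}
At $n=1$, compute
\[
T=\sum_{i=1}^m\sgn(\hat\theta_{2i-1})\sgn(\hat\theta_{2i}).
\]
Output $1$ if $T\le-\sqrt{2m\ell}$, and otherwise abstain. The summands are independent signs with means $(2\Phi(\theta_{2i-1})-1)(2\Phi(\theta_{2i})-1)$, where $\Phi$ is the standard normal distribution function. By Hoeffding's inequality, a deviation of $\sqrt{2m\ell}$ from $\E T$ in a given direction has probability at most $\delta$.

If the instance is not mixed, then $\E T\ge0$, so the algorithm is valid. On $\cQ$, the bound $2\Phi(a)-1\ge a/2$ gives
\[
\E T\le-ma^2/4=-3\sqrt{m\ell}\le-2\sqrt{2m\ell}.
\]
Hence $\nex(\cQ,\delta)=1$.

\paragraph{Lower bound for improving policy.}
Let $\cB$ be valid. If it returns a policy that treats some type in $[2m]$, choose one such type uniformly and assert that it is the positive member of its pair. Any other answer is incorrect on $\cQ$, and in that case assert anything. Abstain when $\cB$ does.

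If an improving policy treats $N_+$ positive and $N_-$ negative types, then $N_+>19N_-$. The assertion derived from it is false with probability less than $1/20$. Thus $e(\omega)\le\delta+1/20\le0.3$.

Apply Lemma~\ref{lem:cube} with $\alpha=0.3$. Since $\Delta^2=9600\sqrt{\ell/m}$, the right side $n^*$ of \eqref{eq:small} satisfies
\[
\frac{c\sqrt{k/\ell}}{\log k}\le n^*\le m.
\]
As before, at most a tenth of the vertices have $n(\cB;P_\omega,\delta)\le n^*$. Hence $\nim(\cQ,\delta)>n^*$. \qed

\section{Conclusion}

Finding an improving policy can be polynomially harder than certifying that one exists, with no restriction on the algorithm. At a fixed error level, the worst-case ratio is $\Theta(k/\log k)$ for classes and $\Theta(\sqrt k)$ for single instances. When noise levels are comparable, $O(\sqrt k)$ times as many samples always suffice, and this exponent cannot be lowered.

Two questions seem natural. The first is the exact order of the gap for equal variances, which we place between $\sqrt k/\log k$ and $\sqrt k$. The second is whether the rule in Lemma~\ref{lem:proposal} can be computed efficiently from an efficient existence algorithm.

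\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{assouad}
P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris, S\'erie I}, 296:1021--1024, 1983.

\bibitem[Bastani et~al.(2026)]{bbc}
H.~Bastani, O.~Bastani, and S.~Chen. A hierarchy of policy learning problems. arXiv:2607.03385, 2026.

\bibitem[Blanchard et~al.(2018)]{bcg}
G.~Blanchard, A.~Carpentier, and M.~Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electronic Journal of Statistics}, 2018. arXiv:1702.03760.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chernozhukov et~al.(2025)]{clrs}
V.~Chernozhukov, S.~Lee, A.~M. Rosen, and L.~Sun. Policy learning with confidence. arXiv preprint, 2025.

\bibitem[Degenne and Koolen(2019)]{dk}
R.~Degenne and W.~M. Koolen. Pure exploration with multiple correct answers. In \emph{NeurIPS}, 2019.

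\bibitem[El~Alaoui and Montanari(2022)]{em}
A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 2022. arXiv:2109.00709.

\bibitem[Eldan(2020)]{eldan}
R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 176, 2020.

\bibitem[Gail and Simon(1985)]{gs}
M.~Gail and R.~Simon. Testing for qualitative interactions between treatment effects and patient subsets. \emph{Biometrics}, 41:361--372, 1985.

\bibitem[Gross(1975)]{gross}
L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97:1061--1083, 1975.

\bibitem[Ingster and Suslina(2003)]{is}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Koch et~al.(2026)]{kcbk}
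B.~Koch, W.~Chou, A.~Bibaut, and N.~Kallus. Policy learning with weak signals. arXiv:2610.10167, 2026.

\bibitem[Kong et~al.(2020)]{kbv}
W.~Kong, E.~Brunskill, and G.~Valiant. Sublinear optimal policy value estimation in contextual bandits. In \emph{AISTATS}, 2020.

\bibitem[Li and Brunskill(2026)]{lb}
Z.~Li and E.~Brunskill. A statistical test for the benefits of personalizing interventions. arXiv:2607.08951, 2026.

\bibitem[Liu et~al.(2018)]{lhv}
J.~Liu, R.~van Handel, and S.~Verd\'u. Second-order converses via reverse hypercontractivity. arXiv:1812.10129, 2018.

\bibitem[McSherry and Talwar(2007)]{mt}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Nagda and Wein(2026)]{nw}
A.~Nagda and A.~S. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.

\bibitem[Reeve et~al.(2023)]{rcs}
H.~W.~J. Reeve, T.~I. Cannings, and R.~J. Samworth. Optimal subgroup selection. \emph{Annals of Statistics}, 2023. arXiv:2109.01077.

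\bibitem[Vovk and Wang(2021)]{vw}
V.~Vovk and R.~Wang. E-values: Calibration, combination and applications. \emph{Annals of Statistics}, 49:1736--1754, 2021.

\bibitem[Xu and Ramdas(2023)]{xr}
Z.~Xu and A.~Ramdas. More powerful multiple testing under dependence via randomization. arXiv:2305.11126, 2023.

\end{thebibliography}

\appendix

\section{Proofs for Sections~\ref{sec:upper} and~\ref{sec:gap}}

\subsection{Proof of Proposition~\ref{prop:single}}
\label{app:single}

Let $\cA$ attain $n_0=\nex(\{P\},\delta)$, which we may assume is finite. We use the batches and rescaling of Section~\ref{sec:reductionproof}. Let $\theta$ denote the rescaled effects of $P$.

Suppose first that $P$ is not mixed. Run $\cA$ on $\lceil32\ell\rceil$ batches. Return $0$ if at least $3/8$ of the runs do, and otherwise abstain. Each run returns $0$ with probability at least $1/2$ on $P$, and at most $1/4$ on a mixed instance. By Hoeffding's inequality, both the error probability and the abstention probability on $P$ are at most $\delta$.

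Now suppose that $P$ is mixed. Lemma~\ref{lem:stable}, applied to a point mass, gives $\|(\pm\theta)_+\|^2\ge\ell/5$. By Lemma~\ref{lem:grouping}, there is a proposal $(\cG^+,\cG^-)$ such that the vectors $z^\pm=z_{\cG^\pm}(\pm\theta)$ have positive entries and $\|z^\pm\|^2\ge\ell/40$. Let $r\le2L$ be the total number of cells. From the average $\hat\theta$ of $N=\lceil2560\sqrt r/(\delta^2\ell)\rceil$ batches, compute
\[
T=N\|z_{\cG^+}(\hat\theta)-z^+\|^2+N\|z_{\cG^-}(-\hat\theta)-z^-\|^2.
\]
Independently of the data, draw one cell from each $\cG^\pm$, with probabilities proportional to $(z_j^\pm)^2$. If $T>r+\sqrt{2r/\delta}$, abstain. Otherwise, return the policy that is $1$ on the cell from $\cG^+$, is $0$ on the cell from $\cG^-$, and defers elsewhere.

Under any effects $\theta'$, the statistic $T$ is noncentral chi-squared with mean $r+\Lambda$ and variance $2r+4\Lambda$. Here $\Lambda$ is the value of $T$ at $\hat\theta=\theta'$. On $P$ we have $\Lambda=0$, so Chebyshev's inequality bounds the abstention probability by $\delta$.

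For validity, we need only consider $\theta'$ for which the drawn policy fails to be improving with probability greater than $\delta$. Then, for one of the signs, the cells $A$ with $z_A(\pm\theta')\le0$ carry more than a $\delta/2$ share of $\|z^\pm\|^2$. Hence $\Lambda\ge N\delta\ell/80\ge32\sqrt r/\delta$, and in particular $\sqrt{2r/\delta}\le\Lambda/2$. By Chebyshev's inequality, the algorithm answers with probability at most
\[
\frac{2r+4\Lambda}{(\Lambda/2)^2}\le\frac{\delta^2}{128}+\frac\delta2\le\delta.
\]
The algorithm is therefore valid, and it uses $N\le C_\delta\sqrt L$ batches. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The function $s\mapsto s\ell/(\ell+\log s)$ is increasing for $s\ge1$. Theorem~\ref{thm:reduction} therefore gives
\[
\Gamma(k,\kappa,\delta)\le C\left(\sqrt{k/\ell}+\frac{L\ell}{\ell+\log L}\right).
\]
The first upper bound follows from $L\le k$ and $\sqrt k\le2k/(1+\log k)\le2k\ell/(\ell+\log k)$. The second follows from $L/(1+\log L)\le\sqrt k+2L/\log k$, which is checked by separating $L\le\sqrt k$ from $L>\sqrt k$. The third is Proposition~\ref{prop:single}.

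For the lower bounds, use Theorem~\ref{thm:separation} with $m=\min\{k-1,1+\lfloor\log_3\kappa\rfloor\}$, so that $3^{m-1}\le\kappa$. When $\kappa=\infty$, we have $m=k-1$, and part (a) gives the first lower bound. In general, $L\le2m+\log_2(2k)\le2m+C\sqrt k$, so the larger of the bounds in parts (a) and (b) gives the second. If $\kappa\ge k$, then $L\le\min\{k,3\log_2\kappa\}\le5m$, and part (c) gives the third. \qed

\subsection{Proof of Proposition~\ref{prop:fractional}}
\label{app:fractional}

A fractional improving policy exists exactly on mixed instances, so the existence problem is unchanged. For the lower bound, repeat the proof of Theorem~\ref{thm:separation}(b), choosing the type $x\in[2m]$ with probability proportional to $p_x$. If $\langle p,\tau\rangle>0$, the chosen type is again negative with probability less than $1/20$.

For the upper bound, fix a finite set $\mathcal W$ of nonnegative unit vectors such that every nonnegative unit vector has inner product at least $1/2$ with a member of $\mathcal W$ that has the same support. Such a set is obtained by taking a finite net for each support. In Section~\ref{sec:reductionproof}, replace each grouping by a single $w\in\mathcal W$. Its only cell is the support of $w$, and its functional is $z(u)=\langle w,u\rangle$.

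Lemma~\ref{lem:grouping} then holds with one cell, and there are still finitely many proposals. Assignment probabilities proportional to $w_x/\sigma_x$ have an inner product with $\tau$ of the same sign as $\langle w,\theta\rangle$. The rest of Section~\ref{sec:reductionproof} thus applies with $L=1$, giving $g\le C(1+\sqrt{k/\ell})$. \qed

\section{Helper Lemmas}

The following facts are standard. For the first, see \citet{gross} and \citet[Chapter~5]{blm}.

\begin{lemma}[Gaussian logarithmic Sobolev and concentration inequalities]
\label{lem:gaussian}
Let $p_0$ be the density of $\cN(\xi_0,I)$. For every smooth positive probability density $p$,
\[
\KL(p\,\|\,p_0)\le\frac12\int\|\nabla\log(p/p_0)\|^2\,p.
\]
If $F$ is a $1$-Lipschitz function of a standard Gaussian vector and $s\ge0$, then $\Prob[F\ge\E F+s]$ and $\Prob[F\le\E F-s]$ are each at most $e^{-s^2/2}$.
\end{lemma}

\begin{lemma}[Gaussian shift]
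\label{lem:shift}
Let $\phi$ be measurable with values in $[0,1]$. Let $p$ and $p'$ be its means under $\cN(\xi,I/n)$ and $\cN(\xi',I/n)$. Then either $p=p'=0$, or both are positive and
\[
|h(p)-h(p')|\le\sqrt n\,\|\xi-\xi'\|,\qquad\text{where}\qquad h(p)=\sqrt{2\log(1/p)}.
\]
\end{lemma}

\begin{proof}
The two laws have the same null sets, so assume $p,p'>0$. Let $d=\sqrt n\|\xi-\xi'\|$. By symmetry, it suffices to show $h(p')\ge h(p)-d$ when $h(p)>d>0$. The likelihood ratio has $s$-th moment $e^{s(s-1)d^2/2}$. H\"older's inequality with $s=h(p)/d$ gives
\[
p'\le p^{1-1/s}e^{(s-1)d^2/2}=e^{-(h(p)-d)^2/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Minimax theorem]
\label{lem:minimax}
Let the data have Lebesgue density $p_\xi$, where $\xi$ ranges over a set $\Xi'$. Let $\mathcal O$ be a finite nonempty set of outputs, and let $\mathcal O_\xi\subseteq\mathcal O$ be the successful outputs at $\xi$. Suppose that, under every finitely supported prior, some rule has average success probability at least $1/2$. Then some randomized rule has success probability at least $1/2$ at every $\xi\in\Xi'$.
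\end{lemma}

\begin{proof}
Randomized rules form a convex, weak-$*$ compact subset of $(L^\infty)^{\mathcal O}$. The success probability at each $\xi$ is linear and weak-$*$ continuous. For a finite set $F\subseteq\Xi'$, the achievable vectors of success probabilities thus form a compact convex subset of $\R^F$. If this set missed $[1/2,\infty)^F$, a separating hyperplane would give a prior on $F$ under which every rule has average success probability below $1/2$. So the closed sets of rules that succeed with probability at least $1/2$ at $\xi$ have the finite intersection property. Compactness completes the proof.
\end{proof}

\end{document}
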